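\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eop}{\hfill$\Box$\par\bigskip}

\title{A count ratio approach to the maximum likelihood estimator
for multilayer neutron detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilayer neutron detector records how many neutrons are absorbed in
each of its layers. Anevski, Hall-Wilton, Kanaki and Pastukhov showed that
the maximum likelihood estimator of the absorption probability and the beam
intensity is strongly consistent and asymptotically normal.

We give a short elementary proof of this theorem. When the counts are
positive and decrease along the detector, the estimated transmission
probability lies between the smallest and the largest ratio of consecutive
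counts. The sign check behind this bound gives existence and strong
consistency together. One application of the mean value theorem then gives
the normal limit and its covariance matrix.
\end{abstract}

\section{Introduction}

Neutron detectors built from a sequence of boron-10 coated layers have been
developed for the European Spallation Source. The chance that a layer
absorbs a neutron depends on the neutron's wavelength, so the wavelength can
be inferred from how fast the counts fall off along the detector.

Anevski \textit{et al.} (2016) model the beam as a Poisson process of
intensity $\lambda$, thinned at each of $k$ layers with absorption
probability $p$. Their Theorem 1, on which their wavelength estimates rest,
says that the maximum likelihood estimator (mle) of $(p,\lambda)$ is
strongly consistent and asymptotically normal. The purpose of this paper is
to prove that theorem more simply.

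In Anevski \textit{et al.} (2016) the authors reduce the score equations to
a polynomial of degree $k+1$. They count its roots by following the signs of
two derivatives, in two cases according to the position of an inflection
point, and they locate the limit of that point with a second polynomial
inequality. Finally they apply the delta method to the root, viewed as a
differentiable function of the data. In Anevski \& Pastukhov (2018) a
related model with several wavelengths is treated by the implicit function
theorem and the delta method.

The model is log-linear, so general theory also applies. One can pass to the
natural parameters of the exponential family, invert the mean map by the
inverse function theorem, use the delta method and transform back, cf.\
Chapter 4 in van der Vaart (1998). Alternatively, Hjort \& Pollard (1993)
obtain weak consistency and asymptotic normality for Poisson regression from
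two lemmas on random convex functions. With a fixed number of incoming
particles the model is the removal method of ecology, see Moran (1951),
Zippin (1958) and Bedrick (1994). The equation for $p$ is the likelihood
equation of a truncated geometric distribution, cf.\ Chapman \& Robson
(1960) and Thomasson \& Kapadia (1968).

Our proof starts from the fact that each ratio of consecutive counts is by
itself a consistent estimator of $1-p$. We write the equation for $1-p$ as a
sum whose terms are all nonnegative at the smallest ratio and all
nonpositive at the largest. Hence there is a root between them, and it is
consistent. With consistency in hand, there is no need to know that the mle
is a smooth function of the data. Thus the root counting, the inverse and
implicit function theorems, the convexity lemmas and the delta method all
drop out. What we use is the intermediate and mean value theorems, the
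inequality $\log u\le u-1$, the strong law of large numbers, the central
limit theorem and Slutsky's lemma.

The individual devices are classical. The pairing of terms in Lemma
\ref{ratio} is the one that proves Chebyshev's sum inequality, cf.\ Section
2.17 in Hardy \textit{et al.} (1952). Lemma \ref{unique} is a standard
property of log-linear models, cf.\ Birch (1963). Linearising an estimating
equation is the usual route to a normal limit, and Birch (1964) showed that
first derivatives suffice for models of cell counts. Our contribution is the
ratio bound and its use in place of the existence and smoothness arguments,
which we have not seen elsewhere.

Section \ref{secmodel} describes the detector. In Section \ref{secinf} we
state two lemmas on the score equations, the theorem and the explicit
covariances, and point out two misprints in the original formulas. Section
\ref{secconc} concludes, and the proofs are collected in the Appendix.

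\section{Scheme of the detector}\label{secmodel}

The number $X_0$ of neutrons reaching the detector in a time interval of
length $t>0$ is Poisson with mean $\lambda t$. The neutrons behave
independently. One that reaches a layer is absorbed and counted there with
probability $p$, and otherwise moves on. It is therefore counted at layer
$i$ with probability $\pi_i=p(1-p)^{i-1}$. Let $X_i$ be the count at layer
$i$, for $i=1,\dots,k$.

\begin{lem}\label{thin}
The counts $X_1,\dots,X_k$ are independent Poisson variables with means
$m_i=\lambda t\,p(1-p)^{i-1}$.
\end{lem}

This is the familiar thinning property. Indeed, conditioning on $X_0$ gives,
for $v_1,\dots,v_k\in[0,1]$,
\[
E\prod_{i} v_i^{X_i}
=E\Big(1+\sum_{i}\pi_i(v_i-1)\Big)^{X_0}
=\prod_{i} e^{m_i(v_i-1)}.
\]

\section{Inference from the layer counts}\label{secinf}

The data are the counts $X_{ij}$ at layers $i=1,\dots,k$ in independent runs
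$j=1,\dots,n$, each of length $t$. As in Anevski \textit{et al.} (2016),
$k\ge2$ and $t$ are fixed and $n\to\infty$. The true parameter
$\theta=(p,\lambda)^T$ lies in $\Theta=(0,1)\times(0,\infty)$, the set on
which the score and the information matrix are defined.

\subsection{The mle of the absorption probability $p$ and the beam
intensity $\lambda$}

Put $\bar x_i=\frac1n\sum_{j}X_{ij}$ and $s_n=\sum_i\bar x_i$. Up to a term
free of $\theta$, the log-likelihood is
\[
l_n(\theta)=n\sum_{i=1}^k\big(\bar x_i\log m_i(\theta)-m_i(\theta)\big),
\]
so the score equations are
\begin{equation}\label{score}
\sum_{i=1}^k\big(\bar x_i-m_i(\theta)\big)\,g_i(\theta)=\mathbf 0,
\qquad
g_i=\nabla\log m_i=\Big(\frac{1-ip}{p(1-p)},\ \frac1\lambda\Big)^{T}.
\end{equation}
Reading the second coordinate and then the first, we see that they are
equivalent to
\begin{equation}\label{match}
\sum_{i=1}^k m_i(\theta)=\sum_{i=1}^k\bar x_i,
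\qquad
\sum_{i=1}^k i\,m_i(\theta)=\sum_{i=1}^k i\,\bar x_i .
\end{equation}

\begin{lem}\label{unique}
A solution of (\ref{match}) in $\Theta$ is the unique maximiser of the
likelihood over $[0,1]\times[0,\infty)$. In particular, there is at most one
such solution.
\end{lem}

We denote the solution by $\hat\theta_n=(\hat p_n,\hat\lambda_n)^T$. When
there is none, we let $\hat\theta_n$ be a fixed point of $\Theta$; this
convention has no effect on the limits below. The next lemma is the key
step.

\begin{lem}\label{ratio}
If $\bar x_1>\dots>\bar x_k>0$, then (\ref{match}) has a solution in
$\Theta$, and
\begin{equation}\label{bound}
\min_{i<k}\frac{\bar x_{i+1}}{\bar x_i}\ \le\ 1-\hat p_n\ \le\
\max_{i<k}\frac{\bar x_{i+1}}{\bar x_i},
\qquad
\hat\lambda_n=\frac{s_n}{t\,(1-(1-\hat p_n)^k)} .
\end{equation}
\end{lem}

\subsubsection{Large sample behaviour of the mle}

The score of the single count $X_{ij}$ is $(X_{ij}-m_i)g_i$, and $X_{ij}$
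has variance $m_i$. The information in this count is therefore
$\I_{(i)}=m_ig_ig_i^T$, and the information in one run is
\begin{equation}\label{info}
\I=\sum_{i=1}^k\I_{(i)}=\sum_{i=1}^k m_i\,g_ig_i^T .
\end{equation}
This matrix is positive definite, since $g_1$ and $g_2$ are linearly
independent.

\begin{theorem}\label{main}
Let $k\ge2$ and $\theta\in\Theta$. Almost surely, for all large $n$, the
score equations have exactly one solution $\hat\theta_n$ in $\Theta$, and it
is the unique maximiser of the likelihood. Moreover, as $n\to\infty$,
\[
\hat\theta_n\stackrel{a.s.}{\to}\theta
\qquad\mbox{and}\qquad
\sqrt n\,(\hat\theta_n-\theta)\stackrel{d}{\to}
\mathcal N(\mathbf 0,\I^{-1}).
\]
\end{theorem}

\begin{cor}\label{cov}
Let $y=1-p$, $h_k=1-y^k-k^2p^2y^{k-1}$ and $q=(1-y^k)^2-k^2p^2y^{k-1}$. The
entries of $\I^{-1}$ are
\[
\sigma_p^2=\frac{p^2y(1-y^k)}{\lambda t\,q},
\qquad
\sigma_\lambda^2=\frac{\lambda h_k}{t\,q},
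\qquad
\sigma_{p,\lambda}=-\frac{kp^2y^k}{t\,q}.
\]
\end{cor}

Theorem \ref{main} is Theorem 1 of Anevski \textit{et al.} (2016) with a
misprint corrected. There the information matrix is printed as
$\frac1k\sum_i\I_{(i)}$, which is the average information per count and
belongs with the normalisation $\sqrt{nk}$. With $\sqrt n$ the factor $1/k$
must be omitted. The authors' own formulas for $\sigma_p^2$ and
$\sigma_\lambda^2$ omit it, and agree with Corollary \ref{cov}. A second
misprint is a missing factor $1-p$ in their off-diagonal entry. Their
confidence intervals for the wavelength use only the entry $\sigma_p^2$ and
are not affected.

\section{Conclusions}\label{secconc}

For two layers the bound (\ref{bound}) is the explicit formula
$\hat p_n=1-\bar x_2/\bar x_1$, from which consistency is evident. For more
layers the bound does the work of an explicit formula. Its hypothesis of
decreasing counts is not necessary for the mle to exist, but it holds
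eventually with probability one, and this is all that the theorem requires.

The consistency argument uses only that $\bar x_i\to m_i$. The solution of
(\ref{match}) is therefore strongly consistent for any independent and
identically distributed runs with these means. This includes the negative
binomial beam suggested in Anevski \textit{et al.} (2016), for which the
counts at different layers are dependent.

\section{Appendix}

\noindent\textit{Proof of Lemma \ref{unique}.}
Let $\hat\theta\in\Theta$ solve (\ref{match}) and write
$\hat m_i=m_i(\hat\theta)$. For any $\theta\in\Theta$ put
$u_i=m_i(\theta)/\hat m_i$. Since $\log u_i$ has the form $a+bi$,
(\ref{match}) gives $\sum_i\bar x_i\log u_i=\sum_i\hat m_i\log u_i$. Hence
\[
l_n(\theta)-l_n(\hat\theta)=n\sum_{i=1}^k\hat m_i\,(\log u_i-u_i+1)\le0 .
\]
Equality forces $u_1=u_2=1$, and then $\theta=\hat\theta$, because
$p=1-m_2/m_1$ and $\lambda=m_1/(tp)$. On the boundary of $\Theta$ the
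likelihood is zero, since there $m_2=\dots=m_k=0$, whereas
$\sum_i(i-1)\bar x_i=\sum_i(i-1)\hat m_i>0$. \eop

\noindent\textit{Proof of Lemma \ref{ratio}.}
For $y=1-p\in(0,1)$, the first equation in (\ref{match}) holds exactly when
$\lambda=s_n/(t(1-y^k))$. With this $\lambda$ we have
$m_i=s_ny^i/(y+\dots+y^k)$, so the second equation becomes $G(y)=0$, where
\[
G(y)=\sum_{i,j=1}^k(j-i)\,y^i\,\bar x_j
=\sum_{1\le i<j\le k}(j-i)\,y^i\,\bar x_i
\Big(\frac{\bar x_j}{\bar x_i}-y^{\,j-i}\Big).
\]
The last form comes from pairing the terms $(i,j)$ and $(j,i)$.

Let $r$ and $R$ be the minimum and the maximum in (\ref{bound}), so that
$0<r\le R<1$. For $i<j$ the quotient $\bar x_j/\bar x_i$ is a product of
$j-i$ consecutive ratios, and so lies between $r^{j-i}$ and $R^{j-i}$. Thus
$G(r)\ge0\ge G(R)$, term by term, and $G$ has a zero in $[r,R]$. \eop

\noindent\textit{Proof of Theorem \ref{main}.}
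Here $m_i$ and $g_i$ without an argument are evaluated at the true $\theta$.

$(i)$ \textit{Existence and consistency.} By the strong law of large
numbers, almost surely $\bar x_i\to m_i$ for every $i$. Since
$m_1>\dots>m_k>0$, Lemmas \ref{unique} and \ref{ratio} apply for all large
$n$. Every ratio $\bar x_{i+1}/\bar x_i$ tends to $1-p$, and
$s_n\to\lambda t(1-(1-p)^k)$. So (\ref{bound}) gives $\hat p_n\to p$ and
$\hat\lambda_n\to\lambda$.

$(ii)$ \textit{Normality.} By the mean value theorem,
$m_i(\hat\theta_n)=m_i+\nabla m_i(\xi_{in})^T(\hat\theta_n-\theta)$ for some
$\xi_{in}$ on the segment from $\theta$ to $\hat\theta_n$. (The data take
countably many values, so measurability is automatic.) Substituting this in
(\ref{score}) we get, with probability tending to one,
\[
\Big[\sum_{i=1}^k g_i(\hat\theta_n)\nabla m_i(\xi_{in})^T\Big]
\sqrt n\,(\hat\theta_n-\theta)
=\sum_{i=1}^k g_i(\hat\theta_n)\,\sqrt n\,(\bar x_i-m_i).
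\]
By $(i)$, continuity and $\nabla m_i=m_ig_i$, the matrix in brackets tends
almost surely to the invertible matrix $\I$ in (\ref{info}). The variables
$\sqrt n(\bar x_i-m_i)$ are independent and, by the central limit theorem,
asymptotically $\mathcal N(0,m_i)$. By Slutsky's lemma the right-hand side
converges in distribution to
$\mathcal N(\mathbf 0,\sum_im_ig_ig_i^T)=\mathcal N(\mathbf 0,\I)$, and
hence $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to
$\mathcal N(\mathbf 0,\I^{-1}\I\,\I^{-1})=\mathcal N(\mathbf 0,\I^{-1})$.
\eop

\noindent\textit{Proof of Corollary \ref{cov}.}
The second column of $\I$ is
$\lambda^{-1}\sum_im_ig_i=\lambda^{-1}\nabla[\lambda t(1-y^k)]$. For the
remaining entry put $h_i=1-y^i-i^2p^2y^{i-1}$. Then $h_0=0$ and
$h_i-h_{i-1}=py^{i-2}(1-ip)^2$, so the sum $\sum_im_i(1-ip)^2/(py)^2$
telescopes. We obtain
\[
\I=t\begin{pmatrix}
\lambda h_k/(p^2y) & ky^{k-1}\\
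ky^{k-1} & (1-y^k)/\lambda
\end{pmatrix},
\qquad
\det\I=\frac{t^2q}{p^2y},
\]
and inverting this matrix gives the three formulas. \eop

\end{document}
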